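# The Price of Distributed Multiaccess of On-Off Channels with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much throughput $K\le N$ distributed users of $N$ on-off channels must lose against a controller that pools their binary feedback. For independent alternating renewal channels, a policy called nested scanning and tracking (NST) is shown to lose a factor $O(\sqrt{N/K})$, whatever the on and off period distributions. Conversely, there are identical renewal channels on which every distributed policy loses a factor of at least $\frac1{12}(N/K)^{1/2-1/(2K)}$. The loss is thus unbounded already for two users, and its worst case is $\Theta(\sqrt{N/K})$ when $K\ge\log_2(N/K)$. Without the renewal property, the worst case is $\Theta(N/K)$.

*Index terms:* Multiaccess, restless bandits, renewal processes, price of decentralization.

## I. Introduction

When randomly available resources are shared among agents, a central controller has two advantages. It can keep the agents apart, and it can use what one agent observes to direct another.

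Chen and Tong [1] showed that the first advantage is worth very little. In their model, $K$ users access $N$ alternating renewal on-off channels with known statistics. Their distributed alternating sensing and access (ASA) policy has finite regret against any fixed allocation of channels to users.

That benchmark excludes the second advantage. Yet the basestation in their model issues all the acknowledgements, and renewal channels have memory, so these bits predict which channels will be on. We ask how far distributed users fall behind a basestation that uses them.

Distributed users can also exploit memory, and they can signal to one another by colliding. On the other hand, a user who needs to watch two channels in the same slot cannot hand one of them to an idle neighbor. One missed transition may then cost her all her knowledge of a channel.

### A. Summary of Results

Let $V$ and $D$ be the optimal centralized and distributed sum throughputs. A fixed allocation of the $K$ best channels gives $V/D\le N/K$. For channels without memory, $V=D$. We prove the following for $2\le K\le N$, where $C$ is an absolute constant.

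| Channels | Lower bound on worst case $V/D$ | Upper bound |
|---|---|---|
| Alternating renewal | $\frac1{12}(N/K)^{\frac12-\frac1{2K}}$ (Theorem 2) | $C\sqrt{N/K}$ (Theorem 1) |
| Hidden Markov | $N/(2K)$ (Theorem 3) | $N/K$ (fixed allocation) |

Theorem 1 allows nonidentical channels and assumes only finite mean periods. Its users need no identities, common clock or shared randomness. The lower bounds hold even if the users have all three. For fixed $K$, the two exponents in the first row differ by $1/(2K)$, and we do not close this gap.

### B. Related Work

Work on distributed bandits, starting with [2], [3], usually compares with a fixed allocation. This remains so for Markov channels in [4] and for adversarial rewards in [5]. Signaling by collisions is powerful in that literature [6], even when collisions cannot be told from off states [7]. Our converse covers all such signaling.

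Our centralized problem is a restless bandit [8]. For identical, positively correlated two-state Markov channels, it is solved by a greedy policy [9]. The closest result to Theorem 1 is due to Guha, Munagala and Shi [10]. For bursty two-state Markov channels, they come within a factor $2+\epsilon$ of Whittle's relaxation, which limits the number of probes only on average. Dividing the channels among the users then bounds $V/D$ by a constant. Theorem 2 shows that this fails for general period distributions.

The same paper gives unbounded gaps between the relaxation and the optimum for other restless bandits. Such gaps do not separate an actual controller from users who can signal. General stationary rewards are treated in [11], for one player and under weak dependence. We know of no earlier bound of smaller order than $N/K$ for general renewal channels.

We borrow several ideas. Lemma 1 is a bound in the style of Whittle's relaxation. The rule of staying on a channel until it fails is the myopic rule of [12]. Our dummy trackers resemble the dummy packets used to decouple queues in [13]. Lemma 3 is a standard pseudorandomness property of random sequences [14].

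## II. System Model and Assumptions

We use the model of [1], with the channels in steady state.

### A. Channel Model

The channels are independent stationary processes $X_c(t)\in\{0,1\}$, where $1$ means on. Let $\eta_c=\mathbb P(X_c(t)=1)>0$. A *renewal channel* alternates between independent on and off periods, each type having a fixed distribution with finite mean. Let $\mu_c$ be the sum of the two means.

Slot $t$ is an *onset* if $X_c(t-1)=0$ and $X_c(t)=1$. This has probability $1/\mu_c$. Given an onset at $t$ and any past, $(X_c(t+u))_{u\ge0}$ has a fixed law $\mathbb P_c^0$. We call $u$ the *lag*.

Let $U_c(L)$ be the expected number of onsets at lags $0,\dots,L-1$ under $\mathbb P^0_c$. Conditioning on the first onset shows that, given any past, the next $L$ slots contain at most $U_c(L)$ onsets on average. Hence
$$L/\mu_c\le U_c(L)\le L,\qquad U_c(2L)\le 2U_c(L).\tag{1}$$

### B. User Action and Feedback

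In each slot, a user transmits on one channel or senses one channel. Either way, she learns whether it is *available*, meaning that it is on and no other user transmits on it. A transmission succeeds exactly when the channel is available. An idle user is regarded as sensing and ignoring the result. The channel laws, $N$ and $K$ are known.

In a *distributed* policy, a user's action depends on her own past feedback and on randomness independent of the channels. Users may have different rules and share randomness. In a *centralized* policy, actions may depend on the past feedback of all users.

Throughput is the upper limit, as $n\to\infty$, of the expected number of successes in $n$ slots divided by $n$. Its suprema over the two classes of policies are $D$ and $V$.

## III. A Distributed Scanning and Tracking Policy

This section concerns renewal channels. Put $M=\lceil N/K\rceil$ and $m=\sqrt M$.

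A rough count explains the design. Suppose that following one channel takes a fraction $1/M$ of a user's slots. A user following $j$ channels misses a fraction $j/M$ of their transitions, so she loses about $j^2/M$ channels per on-off cycle. Scanning in her spare slots finds about one onset per cycle. The two rates balance at $j=m$.

### A. Trackers and Channel Groups

Let $\ell$ be the least power of two with $\ell\ge m$, and $L_c$ the least power of two with $U_c(L_c)\ge m$. By (1),
$$\ell\le L_c,\qquad m\le U_c(L_c)\le 2m,\qquad U_c(2L_c)\le4m.\tag{2}$$
Set $B_c=\lceil\mu_c/m\rceil$ and $\theta_c=\mathbb P(X_c(1)=\dots=X_c(\ell)=1)$.

A *probe* reveals the state of a channel, and succeeds if the channel is on. A *tracker* for channel $c$ is a deterministic rule that probes at lag $0$ and decides from its past outcomes whether to probe at each lag $1,\dots,2L_c-1$. It makes at most $B_c$ failed probes on every outcome sequence. Let $W_c$ be the largest expected number of successes of a tracker under $\mathbb P_c^0$, and fix a tracker attaining it.

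**Lemma 1.** *There are numbers $0\le b_c\le a_c\le1$ with $\sum_c a_c\le K$, $\sum_c b_c\ge V$ and $b_c\le\eta_c$ such that, with $w_c=a_c+1/M$,*
$$b_c\le\theta_c+3m\,w_cW_c/\mu_c.\tag{3}$$

Here $a_c$ and $b_c$ are the controller's probing and success rates on channel $c$. All proofs are in the Appendix.

Deal the channels into $K$ groups in rotation, in decreasing order of $a_c$. After the first round, each $a_c$ is at most the average of the preceding round. Every group $G$ therefore satisfies
$$|G|\le M,\qquad \sum_{c\in G}a_c\le2,\qquad\sum_{c\in G}w_c\le3.\tag{4}$$

### B. Time Structure and Priorities

Consider a user alone in a group $G$ with $\mu_c>m$ for all $c\in G$. Call $c$ *light* if $w_c\le1/m$. Number the light channels $1,\dots,J$ so that $L_1\ge\dots\ge L_J$, and put
$$\sigma=\sum_{c=1}^J\frac{w_cW_c}{\mu_c},\qquad\gamma=\frac1{144(6+m\sigma)},\qquad p_c=\gamma w_c.$$

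Channel $c$ has consecutive *frames* of $4L_c$ slots. All channels begin their first frame together, so the frames are nested. Slots are grouped into *pairs* $(2k-1,2k)$. In the first half of each of its frames, channel $c$ *marks* each pair independently with probability $p_c$. A *marked onset* is an onset of $c$ in the second slot of a pair marked by $c$.

At most one tracker is started for $c$ in each frame. Running trackers request slots, which are allocated as follows.

1. The requesting tracker of lowest index is served. Every other requesting tracker is given a copy of its own previous outcome.
2. If there is no request, the user transmits on the channel of highest index that marked the current pair, if any.

A pair is *free for $c$* if neither slot is requested and no channel of higher index marked it. The user detects any marked onset of $c$ in a free pair. If $c$ has no tracker yet in the frame, she then starts a *real* tracker, with this onset as lag $0$. Serving a real tracker means transmitting on its channel.

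### C. Dummy Trackers

Channel $c$ blocks the trackers of higher index, which in turn block the scans of $c$. We remove this circular dependence by making the start rate of trackers constant.

Suppose that $c$ has no tracker before pair $k\le L_c$ of its frame. Let $\mathcal F$ be the set of pairs up to $k$ that were free for $c$, and treat it as a fixed set. Put $g=0$ if $k\notin\mathcal F$. Otherwise put
$$g=\mathbb P(\text{marked onset in pair }k\mid\text{none in the earlier pairs of }\mathcal F).$$
By (1) and (2), $p_cL_c/\mu_c\le2\gamma\le1/2$. Hence $g\le\lambda_c:=2p_c/\mu_c$.

If no real tracker starts at pair $k$, the user starts a *dummy* tracker there with probability $(\lambda_c-g)/(1-g)$. It runs on a privately simulated sample of $\mathbb P^0_c$, and the user is idle in the slots it is served. We call the resulting scheme the *tracking rule*.

**Lemma 2.** *The tracking rule has expected success rate at least $\gamma\sigma/16$ in each frame of channel $1$.*

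### D. The NST Policy

Two simpler rules are available in any group.

- The *sitting rule* always transmits on the channel with the largest $\eta_c$.
- The *staying rule* uses the $\min(|G|,\lceil\ell/2\rceil)$ channels with the largest $\theta_c$. It visits them in cyclic order, moves on after each failure, and restarts every $\ell$ slots.

Under NST, every user picks a uniformly random group once every $4\max_cL_c$ slots of her own clock. Until her next pick, she runs the applicable rule with the highest expected success rate for that group.

## IV. Main Results

**Theorem 1.** *There is an absolute constant $C$ such that, for any $N$ renewal channels and any fixed entry times of $K\le N$ users, NST gives every user throughput at least $V/(C\sqrt{NK})$. In particular,*
$$V\le C\sqrt{N/K}\;D.$$

**Theorem 2.** *For all $2\le K\le N$, there are $N$ identically distributed renewal channels, whose periods have exponential tails, such that*
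$$V\ge\tfrac12N\eta,\qquad D\le6K\eta\,(N/K)^{\frac12+\frac1{2K}}.$$

When $K\ge\log_2(N/K)$, Theorems 1 and 2 determine all three levels of performance on these channels. Fixed allocation, and hence ASA, delivers $K\eta$. The best distributed policy delivers $\Theta(\sqrt{NK}\,\eta)$. The controller delivers $\Theta(N\eta)$.

**Theorem 3.** *For all $2\le K\le N$ and $\epsilon>0$, there are $N$ identically distributed finite-state hidden Markov channels such that*
$$V\ge(1-\epsilon)N\eta,\qquad D\le(2+\epsilon)K\eta.$$

Both converses use one family of channels, built from a set whose translates behave independently.

**Lemma 3.** *Fix $\alpha\in(0,1)$ and $N\ge2$. There are sets $A=A_s\subset\mathbb Z_s$ such that, for each fixed $T$ and as $s\to\infty$,*
$$\sum_{t\in I}f\big(1_A(t-\phi_1),\dots,1_A(t-\phi_j)\big)=|I|\,\mathbb Ef(\xi_1,\dots,\xi_j)+o(s).$$
*Here the $\xi_i$ are independent Bernoulli$(\alpha)$ variables. The error is uniform over $j\le N$, distinct $\phi_i\in\mathbb Z_s$, intervals $I$ of at most $Ts$ slots, and functions with $|f|\le N$.*

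Fix an odd integer $h$. Let $u_1>\dots>u_h$ be the last $h$ on slots of a channel before slot $t$. Its *phase* is
$$\phi(t)=u_1-u_2+\dots+u_h \pmod s.$$
The channel is *due* at $t$ if $t-\phi(t)\in A$. Given the past, a due channel is on with probability $1/s$, and any other channel is off.

The signs sum to one, so the residues $t-u_i$ form a finite homogeneous Markov chain. We take a stationary version and call it the $(\alpha,h,s)$ channel. For $h=1$, the gaps between on slots are i.i.d. with an exponential tail, so this is a renewal channel satisfying the assumptions of [1].

**Lemma 4.** *For $N$ independent $(\alpha,h,s)$ channels, as $s\to\infty$,*
$$D\le K\eta\left(2+\sqrt{\frac2{\alpha h}}+o(1)\right).$$

The proof has two steps. First, a user cannot predict the due slots of a channel unless she herself saw its last $h$ on slots. We show this by a union bound over all her possible feedback sequences, which covers any signaling by the others. Second, the channels she does follow are sometimes due together, so she loses them at a rate quadratic in her load. A controller loses a channel only when $K+1$ channels need the same slot, and this produces the gap.

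## V. Conclusion

Distributed access is free against a fixed allocation, but can be costly against a controller that uses the feedback. Renewal channels limit the loss to $O(\sqrt{N/K})$ because one observed onset restores all knowledge of a channel.

These are worst-case results. The extremal channels are rarely on, and the constant $C$ given by our proof is large. It remains open to find the exact exponent for fixed $K$, which for two users lies in $[1/4,1/2]$, and to identify the period distributions for which the loss is bounded.

## Appendix

### A. Proof of Lemma 1

Fix a centralized policy, and say that it probes $c$ whenever some user is on $c$. Its feedback is a function of its actions and the states of the probed channels. Pass to a subsequence of horizons that attains its throughput and along which the expected rates of probes and of successful probes converge. Call the limits $a_c$ and $b_c$.

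It suffices to prove (3) for these limits. The lemma then follows by taking a limit point over policies whose throughput tends to $V$. We drop the index $c$.

Consider any probing rule on lags $0,\dots,2L-1$, with $R$ successes and $F$ failures under $\mathbb P^0$. Before its $B$th failure, it has at most $W$ expected successes. At its $iB$th failure the channel is off, so there is no further success before the next onset. Given the history up to that onset, the continuation until failure $(i+1)B$ is dominated by a tracker. Hence
$$\mathbb ER\le W\sum_{i\ge0}\mathbb P(F\ge iB)\le W(1+\mathbb EF/B).\tag{5}$$

Divide time into blocks of $L$ slots. Two consecutive blocks contain $2L/\mu$ onsets on average, and at least $U(L)\ge m$ on average if the first block contains one. So a block contains an onset with probability at most $2L/(\mu m)$.

For such a block, let $\tau$ be its first onset and call $[\tau,\tau+2L)$ its window. Condition on the controller's randomness, on the other channels, and on this channel up to $\tau$. The probes in the window then form a rule to which (5) applies. Every slot lies in at most three windows.

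Apart from the first $L$ slots, an on slot either lies in a window or ends a run of $L$ on slots. The latter has probability at most $\theta$, since $\ell\le L$. Therefore
$$b\le\theta+W\left(\frac2{\mu m}+\frac{3a}B\right)\le\theta+\frac{3mW}{\mu}\left(\frac1M+a\right).\qquad\blacksquare$$

### B. Proof of Lemma 2

Put
$$\rho_c=\frac{p_cW_c}{\mu_c},\qquad\delta_c=\frac{p_c(B_c+W_c)}{2\mu_c},\qquad\Delta_c=\sum_{d\ge c}\delta_d.$$
Let $I$ be a frame of channel $c$, and let $z\subset I$ be a fixed set. By *system $(c,z)$* we mean the tracking rule for channels $c,\dots,J$ on $I$, with the slots of $z$ requested by an outside tracker of top priority. We prove two claims by downward induction on $c$.

**(i)** The expected number of slots served to trackers $c,\dots,J$ is at most $\Delta_c|I|$.

**(ii)** The expected number of successes on each channel $d\ge c$ is at least
$$\rho_d\big(|I|/8-18m(|z|+\Delta_c|I|)\big).$$

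When $c=J$, the references below to higher channels are vacuous.

*Decoupling.* Let $\omega$ consist of the trajectories, marks, coins and simulated samples of the channels above $c$. Let $\mathcal F$ be the set of pairs among the first $L_c$ that would be free for $c$ if $c$ never started a tracker. It is a function of $\omega$, and it agrees with the actual free set up to and including the starting pair.

Given $\omega$, a tracker for $c$ that has not yet started therefore starts at each of these $L_c$ pairs with probability exactly $\lambda_c$. Given $\omega$ and the starting pair, the sample on which it runs has law $\mathbb P_c^0$, whether it is real or dummy. So the starting pair and the sample are independent of $\omega$.

These two objects determine the union $z'$ of $z$ with the tracker's requests. The scans of $c$ do not affect higher channels. Conditionally on $z'$, the higher channels thus form system $(c+1,z'\cap I')$ in each frame $I'\subset I$ of channel $c+1$.

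*Load.* Given the starting pair, the probes actually served to tracker $c$, together with lag $0$, themselves form a tracker. Their expected number is at most $B_c+W_c$. Hence
$$\mathbb E|z'\setminus z|\le L_c\lambda_c(B_c+W_c)=\delta_c|I|.$$
Summing the induction hypothesis over the frames $I'$ proves (i), and also (ii) for $d>c$.

*Successes on channel $c$.* Drop the index $c$ from $L,W,p,\mu,\lambda,U$. Run the optimal tracker without blocking under $\mathbb P^0$. Let $\mathcal S$ be the set of lags of its successes, and $R=|\mathcal S|$. Let $\Gamma$ be the set of lags of the probes whose outcome differs from that of the preceding probe. If $Q$ counts the onsets at lags below $2L$, then $|\Gamma|\le2Q$.

The product $RQ$ counts the ways of choosing a success and an onset. From any onset onward, the conditional expected number of successes is at most $W$. After any success, the conditional expected number of onsets is at most $U(2L)$. By (2),
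$$\mathbb E[R|\Gamma|]\le2\,\mathbb E[RQ]\le4W\,U(2L)\le16mW.\tag{6}$$

Number the slots of $I$ from $1$. For $k\le L$, let $E_k$ be the event of a marked onset at slot $2k$. It has probability $p/\mu$. On $E_k$, define $\mathcal S,R,\Gamma$ from the real channel starting at $2k$.

Implement the dummy coins by independent uniform variables, and note that their thresholds are at most $\lambda$. Let $E_k'$ be the event that some earlier pair has a marked onset or a coin below $\lambda$. It includes every earlier start, and it is independent of $R$ given $E_k$. By stationarity, (1), (2) and $p\le\gamma/m$,
$$\mathbb P(E_k'\mid E_k)\le pU(2L)+L\lambda\le8\gamma.$$

If $E_k\setminus E'_k$ occurs and $k\in\mathcal F$, a real tracker starts at $2k$. If moreover no slot of $2k+\Gamma$ lies in $z$, every copied outcome is correct. The tracker then obtains all the successes in $2k+\mathcal S$ outside $z$. In every case, the successes of a real tracker started at $2k$ number at least
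$$1_{E_k}\Big(R\,1_{\mathcal F}(k)-R\,1_{E_k'}-\sum_{u\in\mathcal S}1_z(2k+u)-R\sum_{u\in\Gamma}1_z(2k+u)\Big).$$

The set $\mathcal F$ is independent of channel $c$ and its marks. By (i) for $c+1$ and $\sum_dp_d\le3\gamma$,
$$\mathbb E|\mathcal F|\ge L-|z|-\Delta_{c+1}|I|-3\gamma L.$$
Also $\sum_k1_z(2k+u)\le|z|$ for every $u$. Summing over $k$ and using (6), the expected number of successes is at least
$$\rho_c\big(L(1-11\gamma)-(2+16m)|z|-\Delta_{c+1}|I|\big).$$
Since $L=|I|/4$, $\gamma\le1/22$ and $m\ge1$, this proves (ii).

Finally, $B_c\le2\mu_c/m$ and (4) give $\Delta_1\le\gamma(6/m+\sigma)/2=1/(288m)$. Claim (ii) for system $(1,\emptyset)$ gives a rate of at least $\sum_c\rho_c/16=\gamma\sigma/16$. $\blacksquare$

### C. Proof of Theorem 1

Fix a group $G$. Write $b=\sum_{c\in G}b_c\le2$, $\Theta=\sum_{c\in G}\theta_c$ and $\eta^*=\max_{c\in G}\eta_c$. We show that one of the three rules has rate at least $b/(C_0m)$, with $C_0$ absolute.

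If some $\mu_c\le m$, the sitting rule has rate $\eta^*\ge1/\mu_c\ge b/(2m)$. Otherwise the tracking rule applies. At most $3m$ channels are not light, so Lemma 1 gives
$$b\le3m\eta^*+\Theta+3m\sigma.$$
One of the three terms is at least $b/3$.

- If it is the first, the sitting rule has rate at least $b/(9m)$.
- If it is the second, consider the staying rule. Its channels have total $\theta_c$ at least $\Theta/(2m)\ge b/(6m)$. With probability at least $1-e^{-b/(6m)}\ge b/(12m)$, one of them is on for all $\ell$ slots. The rule then fails at most $\ell/2$ times, so its rate is at least $b/(24m)$.
- If it is the third, Lemma 2 gives a rate of at least $\min(\sigma,1/m)/16128\ge b/(145152\,m)$.

The period between two picks of one user overlaps at most two periods of each other user. She is therefore alone in her group throughout with probability at least $(1-1/K)^{2(K-1)}\ge e^{-2}$, independently of her pick and of the channels. Averaging over groups, her throughput is at least $V/(e^2C_0Km)$. Since $m\le\sqrt{2N/K}$, the theorem follows. $\blacksquare$

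### D. Proof of Lemma 3

Put each residue in $A$ independently with probability $\alpha$. Fix distinct $\phi_1,\dots,\phi_j$, a pattern in $\{0,1\}^j$ and an interval of at most $s$ slots. The number of slots showing this pattern has the required mean. Changing the membership of one residue changes it by at most $N$.

By the bounded differences inequality [15], a deviation above $x$ has probability at most $2\exp(-2x^2/(sN^2))$. Take $x=s^{3/4}$. There are $O(s^{N+2})$ choices modulo $s$, so for large $s$ some $A$ works for all of them. Summing over patterns and over at most $T$ subintervals proves the lemma. $\blacksquare$

### E. Proof of Lemma 4

Fix an integer $T$ and a window of $n=Ts$ slots. Condition on everything before the window and on all the users' randomness. Error terms below refer to $s\to\infty$ and are uniform in this conditioning and in the policy.

*Preliminaries.* Any $k$ distinct channel-slot combinations in the window are all on with probability at most $s^{-k}$.

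Cut the window after every slot in which some channel is on, and call the pieces *segments*. Their expected number is at most $NT+1$, and all phases are constant on each segment. Applying Lemma 3 with $j=1$ on each segment shows that a channel has $\alpha n+o(s)$ due slots on average. Thus
$$s\eta\to\alpha.\tag{7}$$

Say that a *coincidence* occurs if two different channels each have $h$ on slots in the window with the same alternating sum modulo $s$. Once all but one of these $2h$ slots are chosen, the last has at most $T$ possible values. Hence
$$\mathbb P(\text{coincidence})\le N^2n^{2h-1}Ts^{-2h}=O(1/s).\tag{8}$$

Fix a user. She *sees* an on slot if she is on that channel and finds it available. Her successes are among the slots she sees. Let $Y$ be the set of times in the window at which she sees one. Her channel at time $t$ is a deterministic function $c_t(Y)$ of the elements of $Y$ before $t$.

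At time $t$, a channel is *stale* if fewer than $h$ of its earlier on slots lie in the window. It is *tracked* if it is not stale and she saw its last $h$ on slots. Otherwise it is *hidden*. These labels are constant on each segment.

*Step 1: hidden channels cannot be predicted.* Let $H$ count the slots in which her channel is hidden and due. We claim that
$$\mathbb EH\le\alpha n+o(n).\tag{9}$$

Fix $\delta>0$ and put $f_\phi(t)=1_A(t-\phi)-\alpha$ on the window. For a fixed set $Y$ and a channel $c$, call $\phi$ *bad* if some subinterval $I$ satisfies
$$\sum_{t\in I}1\{c_t(Y)=c\}f_\phi(t)>\delta n.$$

The number of bad residues is bounded by a constant depending only on $\delta$. To see this, round the endpoints of $I$ to a fixed grid of $O(1/\delta)$ points, changing the sum by at most $\delta n/2$. Suppose $k$ residues give a sum above $\delta n/2$ on the same grid interval. We have $\|f_\phi\|^2\le n$, and Lemma 3 gives $\langle f_\phi,f_{\phi'}\rangle=o(n)$ for $\phi\ne\phi'$. The Cauchy–Schwarz inequality yields
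$$(k\delta n/2)^2\le n\big(kn+k^2o(n)\big),$$
so $k\le8/\delta^2$ for large $s$.

Let $\mathcal E$ be the event that some channel has $h$ on slots in the window, not all seen, whose alternating sum is bad for that channel and the actual $Y$.

Fix a candidate $Y$ of size $y$, a channel and a bad residue. There are at most $\binom hk y^{h-k}n^{k-1}T$ tuples with this alternating sum and with $k\ge1$ unseen members. The $y$ seen slots and the $k$ unseen ones are all on with probability at most $s^{-y-k}$. Summing over $k$, the bad residues, the channels and $Y$ gives
$$\mathbb P(\mathcal E)\le\frac{O(1)}s\sum_y\binom ny s^{-y}(y+T)^h\le\frac{O(1)}s\sum_{y\ge0}\frac{T^y(y+T)^h}{y!}=O(1/s).$$

Outside $\mathcal E$, no hidden channel has a bad phase. Summing over channels and segments, $\mathbb EH\le\alpha n+N(NT+1)\delta n+o(n)$. As $\delta$ is arbitrary, (9) follows.

Let $Z$ count the on slots she sees on channels that are not tracked at the time. At most $Nh$ occur on stale channels, and a due channel is on with conditional probability $1/s$. So
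$$\mathbb EZ\le Nh+\alpha T+o(1).\tag{10}$$

*Step 2: tracked channels are lost.* A *loss* is an unseen on slot of a tracked channel. It is preceded, on that channel and within the window, by a maximal run of at least $h$ seen on slots. The first $h$ of these are counted by $Z$. Different losses have disjoint runs, so there are at most $Z/h$ losses.

Let $j_t$ channels be tracked at time $t$, and let $d_t$ of them be due. The user visits one channel, so the expected number of losses is at least $s^{-1}\mathbb E\sum_t(d_t-1)^+$.

Put $q_j=1-(1-\alpha)^j$. Concavity gives $q_i\ge(i/j)q_j$ for $i<j$, and $q_j\le j\alpha$. Therefore
$$\mathbb E(\mathrm{Bin}(j,\alpha)-1)^+=\alpha\sum_{i<j}q_i\ge\tfrac12q_j(q_j-\alpha).$$

In the absence of a coincidence, the tracked channels have distinct phases. By (8) and Lemma 3 on each segment, we may then replace $d_t$ by a $\mathrm{Bin}(j_t,\alpha)$ variable in expected sums over $t$, with error $o(s)$. Let $\bar q=n^{-1}\mathbb E\sum_tq_{j_t}$. Jensen's inequality and (10) give
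$$\frac T2\,\bar q(\bar q-\alpha)\le\frac{Nh+\alpha T}h+o(1),$$
and so $\bar q\le\alpha+\sqrt{2\alpha/h+2N/T}+o(1)$.

The expected number of on slots seen on tracked channels is at most $s^{-1}\mathbb E\sum_t1\{d_t\ge1\}=T\bar q+o(1)$. Adding (10), and summing over windows and users, we obtain
$$\frac{sD}K\le2\alpha+\sqrt{\frac{2\alpha}h+\frac{2N}T}+\frac{Nh}T+o(1).$$
Let $s\to\infty$, then $T\to\infty$, and use (7). $\blacksquare$

### F. Proof of Theorem 2

Put $\nu=N/K$, $h=1$ and $\alpha=\nu^{-1-1/K}/6$. Since $2+\sqrt{12}<6$, Lemma 4 gives the bound on $D$ for large $s$.

The controller restarts every $n=Ts$ slots, where $T$ is fixed with $\alpha T\ge16(\nu+2)$. The *anchor* of a channel is the last on slot that the controller has seen on it in the current window. A channel with anchor $u$ requests slot $t$ if $t-u\in A$. In each slot, the controller lists the requesting channels first and the others next, each class in uniformly random order. The users transmit on the first $K$ channels.

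Fix a channel $c$. After its first on slot in the window, call it *tracked* if its anchor is its last on slot, and *hidden* otherwise. Let $x$ and $y$ be the expected numbers of its on slots that arrive while it is tracked and hidden, respectively. Then $x+y\ge n\eta-1$.

Let $r_t$ be the number of other channels requesting slot $t$. If $c$ is tracked and due, it is served whenever $r_t<K$. In every case, it is served with conditional probability at least $(K-r_t)/N$.

Outside the event (8), the phase of $c$ after its first on slot and the anchors of the other channels are all distinct modulo $s$. Apply Lemma 3 to these residues on each segment. The expected number of on slots missed while $c$ is tracked is at most
$$x\,\mathbb P(\mathrm{Bin}(N,\alpha)\ge K)+o(1)\le x(e\nu\alpha)^K+o(1)\le\frac x{4\nu}+o(1).$$
The expected number seen while $c$ is hidden is at least
$$y\,\frac{K-N\alpha}N-o(1)\ge\frac{3y}{4\nu}-o(1).$$

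Between two events of the second kind there is one of the first kind. Hence $3y\le x+4\nu+o(1)$, which gives $x\ge\frac34(n\eta-1)-\nu-o(1)$. The expected number of successes on $c$ is therefore at least
$$\tfrac34x-o(1)\ge\tfrac9{16}n\eta-\nu-1-o(1).$$
By (7) and the choice of $T$, this exceeds $n\eta/2$ for large $s$. Summing over $c$ gives $V\ge N\eta/2$. $\blacksquare$

### G. Proof of Theorem 3

Assume $\epsilon<1$ and put $P=\lceil4/\epsilon\rceil$. Let $\alpha$ be small, and let $h$ be the least odd integer above $\alpha^{-3/2}$. Since $\sqrt{2/(\alpha h)}\le\sqrt2\,\alpha^{1/4}$, Lemma 4 gives the bound on $D$ for small $\alpha$ and large $s$.

Put $\Lambda=\lceil2h/\alpha\rceil$ and $T=PN\Lambda$. The controller restarts every $n=Ts$ slots, and divides each window into $PN$ blocks of $\Lambda s$ slots. It uses only two users, and keeps a list of the on slots seen on each channel.

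Once a list has $h$ entries, the controller computes a phase from the last $h$. That channel then requests the slots which this phase makes due. The two users serve up to two requests. During block $c\le N$, and until list $c$ has $h$ entries, one spare user transmits on channel $c$ whenever there is one.

Call the window *clean* if there is no slot in which one channel is on and two others are due. A channel is due with probability $s\eta$. By independence, stationarity and (7),
$$\mathbb P(\text{not clean})\le nN^3\eta(s\eta)^2\to TN^3\alpha^3\le3PN^4h\alpha^2.$$
This is below $\epsilon/8$ for small $\alpha$.

In a clean window, induction over slots shows that the computed phases are correct and that no on slot is missed on a channel being acquired or followed. Indeed, when such a channel is on, at most one other channel requests the slot. So if channel $c$ has at least $h$ on slots in block $c$, all its later on slots in the window carry successes.

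Given any past, Lemma 3 shows that a channel stays off for the next $\lfloor xs\rfloor$ slots with probability
$$(1-1/s)^{\alpha xs+o(s)}\to e^{-\alpha x},$$
uniformly in that past. Its on slots, with time divided by $s$, therefore converge in law to a Poisson process of rate $\alpha$.

Now $\alpha\Lambda\ge2h\to\infty$ as $\alpha\to0$. For small $\alpha$ and large $s$, Chebyshev's inequality shows that the following hold for all channels with probability at least $1-\epsilon/4$:

- Channel $c$ has at least $h$ on slots in block $c$.
- It has at least $(1-\epsilon/4)(1-1/P)\alpha T$ on slots after block $N$.

The expected number of successes in a window is thus at least
$$(1-3\epsilon/8)(1-\epsilon/4)^2N\alpha T\ge(1-7\epsilon/8)N\alpha T.$$
Since $n\eta\to\alpha T$, we have $V\ge(1-\epsilon)N\eta$ for large $s$. $\blacksquare$

## References

[1] S. Chen and L. Tong, "Distributed learning and multiaccess of on-off channels," arXiv:1211.2064, 2012.

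[2] K. Liu and Q. Zhao, "Distributed learning in multi-armed bandit with multiple players," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] A. Anandkumar, N. Michael, A. K. Tang, and A. Swami, "Distributed algorithms for learning and cognitive medium access with logarithmic regret," *IEEE J. Sel. Areas Commun.*, vol. 29, 2011.

[4] H. Liu, K. Liu, and Q. Zhao, "Decentralized restless bandit with multiple players and unknown dynamics," arXiv:1102.2975, 2011.

[5] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[6] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[7] C. Shi, W. Xiong, C. Shen, and J. Yang, "Decentralized multi-player multi-armed bandits with no collision information," arXiv:2003.00162, 2020.

[8] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

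[9] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," arXiv:0910.1954, 2009.

[10] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[11] S. Grünewälder and A. Khaleghi, "Approximations of the restless bandit problem," *J. Mach. Learn. Res.*, vol. 20, 2019.

[12] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[13] R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[14] N. Alon, Y. Kohayakawa, C. Mauduit, C. G. Moreira, and V. Rödl, "Measures of pseudorandomness for finite sequences: Typical values," *Proc. London Math. Soc.*, vol. 95, 2007.

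[15] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.
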